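# Re-entrant Loss of Recall in Attractor Neural Networks with Large Finite Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a symmetrically diluted Hopfield network with finite mean connectivity $c$ can lose its memories by being cooled, and prove that it can. Let the number of stored patterns be fixed but sufficiently large, and let $c$ slightly exceed its value at the triple point. On lowering the temperature, the network is first paramagnetic and then has non-zero pattern overlaps. In a window of still lower temperatures it is a spin glass whose overlaps vanish in the thermodynamic limit. In this window its free energy is exactly that of an unbiased Viana–Bray model. No replica ansatz is used.

## 1. Introduction

Attractor neural networks [1, 2] have a paramagnetic phase (P), a recall phase (R) and a spin-glass phase (SG). The boundary between the last two is the hardest to locate, since it lies where replica symmetry (RS) is expected to fail. For extreme symmetric dilution, where the connectivity $c$ diverges at fixed load $\alpha=p/c$, Watkin and Sherrington [3] reduced the Hopfield model to the Sherrington–Kirkpatrick model. Its RS boundary bends back from $\alpha=1$ at the triple point to $\alpha=2/\pi$ at $T=0$, as if cooling destroyed recall. Following Toulouse [4], this re-entrance is regarded as an artefact of RS, the true boundary being the vertical line $\alpha=1$. Wemmenhove and Coolen [5] gave the RS solution for finite $c$ and general synaptic kernels. They located the P→R and P→SG lines, and the R→SG transition at $T=0$. Their analysis does not tell us whether any re-entrance is real at finite connectivity.

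For spin glasses with independent biased bonds the analogous question has a long history, much of it built on Nishimori's gauge argument [6]. Carlson et al. [7] found a weak re-entrance on the Bethe lattice with uncorrelated boundary conditions, which corresponds to RS on a random graph. Castellani et al. [8] found that one step of replica symmetry breaking moves the $T=0$ transition most of the way back. Nishimori [9] predicted re-entrance for the infinite-range model with multi-spin interactions. Pei [10] has since proved it, in a study of vertical and re-entrant boundaries below the Nishimori point, which is the closest rigorous work known to us. The Hebbian network has no Nishimori point, and its bonds are correlated through the patterns.

In this paper we prove that the finite connectivity Hopfield model is re-entrant for every sufficiently large $p$, when $c$ is slightly above its triple point value (Theorem 2). The main step (Theorem 1) concerns the two eigenvalues $\lambda_M$ and $\lambda_Q$ which in [5] mark the P→R and P→SG transitions. For odd non-decreasing kernels obeying a weak coupling condition, and for $\lambda_Q=1+\tau$ with $\tau>0$ small, we show that there is no recall if

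$$\lambda_M<\sqrt{\lambda_Q}-K_0\tau^{3/2}.$$

For Hebbian synapses $\lambda_M^2/\lambda_Q$ tends to $1/\alpha$ at every temperature as $c\to\infty$. At finite $c$ it strictly decreases on cooling, and this causes the re-entrance. The proof never solves the spin-glass phase. It bounds the field response of a Viana–Bray model [11], and then compares the network with that model, with an error which vanishes with the field.

## 2. Model Definitions

We use the model of [5]. There are $N$ neurons $\sigma_i\in\{-1,1\}$, with Hamiltonian

$$H(\sigma)=-\sum_{i<j}\frac{c_{ij}}{c}\,\phi(\xi_i\cdot\xi_j)\,\sigma_i\sigma_j. \tag{1}$$

The *types* $\xi_i=(\xi_i^1,\ldots,\xi_i^p)$ are uniform on $\Sigma=\{-1,1\}^p$, the $c_{ij}\in\{0,1\}$ have mean $c/N$, and all are independent. The numbers $p$ and $c$ stay fixed as $N\to\infty$. The kernel $\phi$ is odd and non-decreasing. We write $\mathbb E$ for disorder averages and $\langle\cdot\rangle$ for Gibbs averages over independent replicas $\sigma^1,\sigma^2,\ldots$. The abbreviation w.h.p. means with probability tending to one.

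Put $t(x)=\tanh(\beta\phi(x)/c)$. A *bond of value $t$* will mean a factor $1+t\sigma_i\sigma_j$ in the Gibbs weight. We work with

$$Z=2^{-N}\sum_\sigma\prod_{i<j}\big(1+c_{ij}\,t(\xi_i\cdot\xi_j)\,\sigma_i\sigma_j\big),\qquad \psi=\frac1N\,\mathbb E\log Z. \tag{2}$$

Thus $\psi$ is $-\beta$ times the difference between the free energy per neuron and its paramagnetic expression.

For functions on $\Sigma$, let $\langle f\rangle_\xi$ be the uniform average, $(f,g)=\langle fg\rangle_\xi$, $\|f\|^2=(f,f)$ and $f^\perp=f-\langle f\rangle_\xi$. For a finite set $B$ of replicas put $\sigma_i^B=\prod_{a\in B}\sigma_i^a$. The sublattice order parameters are

$$q_B(\xi)=\frac{2^p}{N}\sum_{i:\,\xi_i=\xi}\sigma_i^B,\qquad q_k=q_{\{1,\ldots,k\}}, \tag{3}$$

and the pattern overlaps are $m_\mu=(\xi^\mu,q_1)$. In any of the models below we put $X=\langle\sigma_i\sigma_j\rangle$, where $i,j$ are independent uniform sites, included in $\mathbb E$. Then $\mathbb EX^k=\mathbb E\big\langle\langle q_k\rangle_\xi^2\big\rangle\ge0$ for all $k$.

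Define $(T_kf)(\xi)=c\,\langle t(\xi\cdot\xi')^kf(\xi')\rangle_{\xi'}$. The matrices of [5] are $M=T_1$ and $Q=T_2$. As in [5, 12], the eigenvectors are $\xi^S=\prod_{\mu\in S}\xi^\mu$, with eigenvalues $c\langle t(x)^k\xi^S\rangle_\xi$, where $x=\sum_\mu\xi^\mu$. On an operator, $\perp$ denotes restriction to $S\ne\emptyset$. If $1\in S$ and $x'=x-\xi^1$, then

$$\langle f(x)\xi^S\rangle_\xi=\tfrac12\big\langle\{f(x'+1)-f(x'-1)\}\,\xi^{S\setminus\{1\}}\big\rangle_\xi. \tag{4}$$

Let $\pi$ be the (symmetric) law of $t(x)$ and $\kappa_k$ its moments; we assume $\kappa_2>0$. Since $t$ is odd and non-decreasing, the largest eigenvalues of $M$ and $Q$ are

$$\lambda_M=\frac cp\,\langle x\,t(x)\rangle_\xi\quad(|S|=1),\qquad \lambda_Q=c\,\kappa_2\quad(S=\emptyset). \tag{5}$$

We say that the network *recalls* if, for some $\delta>0$, the Gibbs probability of $\max_\mu|m_\mu|\le\delta$ is w.h.p. exponentially small in $N$. We say that it *has no recall* if, for every $\delta>0$, the same holds for the event $\|q_1\|\ge\delta$. In the second case all $m_\mu$ tend to zero.

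Our weak coupling condition, assumed from now on, is

$$\max_x|t(x)|\le\tfrac45,\qquad\lambda_Q\le2,\qquad c\langle|t(x)|^3\rangle_\xi\le\varepsilon_0,\qquad\|Q^\perp\|\le\varepsilon_0, \tag{W}$$

with $\varepsilon_0=10^{-8}$. It is verified for Hebbian synapses in Section 5.2.

Constants $C,K,\ldots$ depend only on $p$ and on a positive lower bound for $\kappa_2$, and $C$ may change from line to line. Relations between $N$-dependent quantities are understood up to additive terms that vanish as $N\to\infty$ with all other parameters fixed. These terms are bounded, so they may be integrated over parameters.

## 3. Free Energy of the Viana–Bray Model

### 3.1. Biased Bonds

To place bonds *at rate* $\rho$ means to give each pair of sites an independent Poisson number of them, with mean $\rho/N$. Differentiating an average with respect to a Poisson mean gives the average effect of one extra bond. An extra bond of value $t$ changes $\log Z$ by

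$$\log(1+t\langle\sigma_i\sigma_j\rangle)=\sum_{k\ge1}\frac{(-1)^{k+1}}k\,t^k\langle\sigma_i\sigma_j\rangle^k. \tag{6}$$

This is the basis of the interpolation method for diluted systems [13, 14].

Place bonds of each value $t$ at rate $(\lambda/\kappa_2)\,\pi(t)(1+\theta t)$, where $0\le\theta\le5/4$, and let $G(\lambda,\theta)$ be the analogue of $\psi$. Let $V(\lambda,\eta)$ be the same quantity for $\theta=0$, with an extra factor $\exp(\eta\sum_i\sigma_i)$. This is the unbiased Viana–Bray model in a field. By (6),

$$\partial_\theta G=\lambda A_{\rm o},\qquad\partial_\lambda G=\theta A_{\rm o}-A_{\rm e}, \tag{7}$$

$$A_{\rm o}=\sum_{k\ \rm odd}\frac{\kappa_{k+1}}{2k\kappa_2}\,\mathbb EX^k,\qquad A_{\rm e}=\sum_{k\ \rm even}\frac{\kappa_k}{2k\kappa_2}\,\mathbb EX^k.$$

We have $A_{\rm o}\ge\frac12\mathbb EX$ and $\frac14\mathbb EX^2\le A_{\rm e}\le\mathbb EX^2$.

We shall use the information-percolation bound ([15, Theorem 3.6 and Proposition 3.2]; see also [16]). Put independent uniform signs $\zeta_i$ on a finite graph. On each edge $e=(k,l)$ observe $\zeta_k\zeta_l$, independently flipped with probability $(1-b_e)/2$. Then $\mathbb E\big(\mathbb E[\zeta_i\zeta_j\mid\text{observations}]^2\big)$ is at most the probability that $i$ and $j$ are connected when each edge is kept independently with probability $b_e^2$. Parallel edges are covered by subdividing them with a noiseless edge.

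Multiply each bond $(k,l)$ of the biased model by $\zeta_k\zeta_l$, as in [6]. The signs of the new bonds are observations of the above kind, with $b_e=\theta|t_e|$, and $\zeta_i\zeta_jX$ is a function of the new bonds. The kept edges form an Erdős–Rényi graph of mean degree $\theta^2\lambda$. Its giant component has density at most $2(\theta^2\lambda-1)_+$. Applying Cauchy–Schwarz to $\mathbb EX^k=\mathbb E[\zeta_i\zeta_j(\zeta_i\zeta_jX)^k]$ for odd $k$, we get

$$0\le A_{\rm o}\le3\,(\theta^2\lambda-1)_+\sqrt{\mathbb EX^2}. \tag{8}$$

We now have three basic facts:

$$G(\lambda,\theta)=V(\lambda,0)\ \text{ if }\theta^2\lambda\le1,\qquad G(\lambda,1)\ge0,\qquad V(\lambda,\eta)\le\tfrac12\eta^2. \tag{9}$$

The first follows from (7) and (8). For the second, at $\theta=1$ the law of the new bonds has density $Z$ with respect to the unbiased law, so $NG(\lambda,1)$ is a relative entropy. The third is Jensen's inequality.

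Next let $|\lambda-1|,|\theta-1|\le\delta\le1/10$. Join $(1-2\delta,1)$ to $(\lambda,\theta)$, and $(\lambda,\theta)$ to $(1+2\delta,1)$, by straight segments. On both $|d\theta/d\lambda|\le1$, so

$$\frac{dG}{d\lambda}\le C\delta\sqrt{\mathbb EX^2}-\tfrac14\mathbb EX^2\le C\delta^2.$$

By (9), $G\le0$ at the start of this path and $G\ge0$ at its end. Hence

$$|G(\lambda,\theta)|\le C\delta^3. \tag{10}$$

### 3.2. Response to an External Field

A bias raises $G$ at least as much as the corresponding Curie–Weiss term does. To see this, take bias $\theta'\in[0,\theta]$ and insert the factor $\exp\{\frac12N(\theta-\theta')\lambda m^2\}$, where $m=N^{-1}\sum_i\sigma_i$. The derivative in $\theta'$ is $\lambda(A_{\rm o}-\frac12\mathbb EX)\ge0$. Since $\frac12\theta\lambda m^2\ge\eta m-\eta^2/(2\theta\lambda)$, it follows that

$$V(\lambda,\eta)\le G(\lambda,\theta)+\frac{\eta^2}{2\theta\lambda}. \tag{11}$$

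For fully connected models, the link between a ferromagnetic term, an external field and a planted signal appears in the work of Chen [17].

We also need to bound $\mathbb EX^2$ in the unbiased model, for $1/2\le\lambda\le2$. Multiply each coupling $J=\tanh^{-1}t$ by $z\in[0,1]$, let $V_z$ be the resulting value of $V(\lambda,\eta)$, and put

$$a(z)=\frac{\lambda}{2\kappa_2}\sum_t\pi(t)\log\cosh(zJ).$$

The function $F(z)=a(z)+V_z$ is convex, $a''\le C$, and $V_z\le\eta^2/2$. By the symmetry of $\pi$,

$$F'(1)=\frac{\lambda}{2\kappa_2}\sum_t\pi(t)\,J\,\mathbb E\frac{t+X}{1+tX}
=a'(1)-\frac{\lambda}{2\kappa_2}\sum_t\pi(t)\,\mathbb E\frac{Jt(1-t^2)X^2}{1-t^2X^2}\le a'(1)-\tfrac1{12}\mathbb EX^2.$$

Convexity on $[1-\epsilon,1]$ gives $F'(1)\ge a'(1)-C\epsilon-(\eta^2/2-V_1)/\epsilon$. Optimizing over $\epsilon\in(0,1]$, and using $\mathbb EX^2\le1$, yields

$$\mathbb EX^2\le C\big(\eta^2-V(\lambda,\eta)\big)^{1/2}. \tag{12}$$

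Finally, in the unbiased model with any fields independent of the bonds, let $Y$ be the magnetization of site $i$ when its own field is removed. Reversing the bonds at $i$ shows that $Y$ is symmetric. A field $\eta$ at $i$ therefore adds to $\mathbb E\log Z$ the amount

$$\log\cosh\eta+\tfrac12\mathbb E\log(1-Y^2\tanh^2\eta)=\tfrac12\eta^2(1-\mathbb EY^2)+O(\eta^4). \tag{13}$$

**Proposition 1.** *Let $0\le\eta\le1$.*

*(a) If $\lambda\le1$, then $V(\lambda,0)=0$.*

*(b) If $\lambda\ge2/3$, then $V(\lambda,\eta)\le V(\lambda,0)+\eta^2/(2\sqrt\lambda)$.*

*(c) If $4|\lambda-1|\le\delta\le1/10$, then $V(\lambda,0)\ge-C\delta^3$ and $V(\lambda,\eta)\le C\delta^3+\eta^2/(2+\delta)$.*

*(d) If $1/2\le\lambda'\le\lambda=1+\tau$ and $0<\tau\le1/40$, then $V(\lambda',0)\le V(\lambda,0)+C\tau^{3/2}(\lambda-\lambda')$.*

*(e) If $1/2\le\lambda\le2$, then $V(\lambda,\eta)\ge V(\lambda,0)+\frac12\eta^2\{1-C(\eta^2-V(\lambda,0))^{1/4}\}$.*

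*Proof.* Part (a) follows from (9) with $\theta=1$, and part (b) from (9) and (11) with $\theta=\lambda^{-1/2}$. For (c), use (9) and (10) with $\theta=\lambda^{-1/2}$, and then (10) and (11) with $\theta=1+\delta$.

For (d), note that $-\mathbb EX^2\le\partial_\lambda V(\lambda,0)\le0$ by (7). Hence $V(\cdot,0)\ge-C\tau^3$ on $[\lambda',\lambda]$ by (c), and $\mathbb EX^2\le C\tau^{3/2}$ there by (12).

For (e), differentiating the left side of (13) gives $\partial_\eta V\ge(1-\mathbb EY^2)\tanh\eta\ge0$. Moreover

$$\mathbb EY^2\le\mathbb E\langle\sigma_i\rangle^2+2\eta\le\sqrt{\mathbb EX^2}+2\eta,$$

because $\mathbb E\langle\sigma_i\rangle^2$ and $\mathbb EX^2$ are the first two moments of the overlap of two replicas. Insert (12) and integrate. ∎

## 4. Free Energy of the Network

### 4.1. Interpolation

We remove the mean attraction towards the patterns and put in its place a field $h:\Sigma\to[-\frac12,\frac12]$. That is, $Z^\circ(h)$ and $\psi^\circ(h)$ are defined as in (2), with the extra factor

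$$\exp N\big\{(h,q_1)-\tfrac12(q_1,Mq_1)\big\}. \tag{14}$$

Write $\eta=\|h\|$. Fix $0<c'\le2c$, and $\Lambda\ge100$ with $c\Lambda^{-2}\le\varepsilon_0$. For $s\in[0,1]$ consider the system which, given the types, has the following independent bonds:

1. bonds of value $t(\xi_i\cdot\xi_j)$, at rate $sc$;
2. bonds of each value $t$, at rate $(1-s)c'\pi(t)$;
3. bonds of values $\pm1/\Lambda$, at rates $\frac12\Lambda c\{1\mp s\,t(\xi_i\cdot\xi_j)\}$;
4. bonds of values $\pm1/\Lambda$ from each site $i$ to a ghost spin $\sigma_0=1$, in Poisson numbers with means $\frac12\Lambda\{1\pm h(\xi_i)\}$.

Let $\psi_s$ be its analogue of $\psi$, and write $\nu(\cdot)=\mathbb E\langle\cdot\rangle$.

Families 3 and 4 imitate (14). Given the types, the logarithm of the product of their factors has mean

$$N\{(h,q_1)-\tfrac s2(q_1,Mq_1)\}+O(1+N/\Lambda).$$

It is a Poisson sum of, on average, $O(N\Lambda)$ terms of size $O(1/\Lambda)$. By Bernstein's inequality and a union bound, its largest deviation from this mean over the $2^N$ configurations has expectation $O(N\Lambda^{-1/2})$. Passing from Bernoulli to Poisson bonds alters $O(1)$ bonds on average. Hence $\psi_1=\psi^\circ(h)+O(\Lambda^{-1/2})$.

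At $s=0$ we obtain in the same way the Viana–Bray model with independent fields $h(\xi_i)$. Replacing these by $\eta$ one at a time, and using (13), gives

$$\psi_0=V(c'\kappa_2,\eta)+O(\eta^4+\Lambda^{-1/2}).$$

In $\partial_s\psi_s$ the $k=1$ terms of (6) cancel between families 1 and 3. Separating the constant part of each remaining $q_k$, we find

$$\Big|\partial_s\psi_s+(c-c')\sum_{k\ \rm even}\frac{\kappa_k}{2k}\,\mathbb EX^k\Big|\le C\sum_{k\ge2}(4/5)^k\,\nu(\|q_k^\perp\|^2). \tag{15}$$

### 4.2. Cavity Equations for the Sublattice Order Parameters

We bound the right side of (15) by a cavity argument in the style of Talagrand [18]. Expansion in the bonds does not close when some of them are strong, as a few Hebbian bonds are however large $p$ may be. We therefore take as the cavity a whole cluster of strong bonds.

Fix $s<1$. Call a bond *weak* if $|t|\le1/100$ and *strong* otherwise. By (W), a site has on average at most $2\cdot10^6\varepsilon_0=0.02$ strong bonds. Let $\mathcal C$ be the component of site 1 in the graph of strong bonds.

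Let $U_n$ be defined like $T_n$, with kernel $\sum\rho\,t^n$, where the sum runs over the weak bonds of families 1–3 and $\rho$ is their rate. Then

$$\|U_n^\perp\|\le2\varepsilon_0\,100^{3-n}\qquad(n\ge1). \tag{16}$$

Indeed, $U_1$ is $-s$ times the strong part of $M$, whose norm is at most $100^2\varepsilon_0$. The operator $U_2^\perp$ differs from $sQ^\perp$ by a strong part of norm at most $100\varepsilon_0$. For $n\ge3$ the norm is at most $\varepsilon_0100^{3-n}+c\Lambda^{1-n}$.

For $u,v\in[0,1]$ define a modified average $\nu_{u,v}$ as follows. Delete the weak bonds inside $\mathcal C$. Change the rate $\rho$ of each kind of weak bond leaving $\mathcal C$, ghost bonds included, to $v\{u\rho+(1-u)\bar\rho\}$. Here $\bar\rho$ is the average of $\rho$ over the type of the endpoint in $\mathcal C$. Omit the sites of $\mathcal C$ from the sums (3). The Appendix shows that $\nu_{1,1}$ agrees with $\nu$ in the limit, and proves the following form of stochastic stability [19].

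**Lemma 1.** *As $N\to\infty$:*

*(a) $\mathcal C$, with its types and strong bonds, converges in law to a tree of mean size at most 2. All moments of $|\mathcal C|$ are bounded. The limit law is invariant under coordinatewise multiplication of all types by a fixed element of $\Sigma$.*

*(b) Under $\nu_{u,v}$, any finite family of the $q_B$ is asymptotically independent of $\mathcal C$, and has asymptotically the same law as under $\nu$.*

*(c) If $\Phi$ is a function on $\Sigma$ which depends continuously on $q_B$ and has $\langle\Phi\rangle_\xi=0$, then $\nu_{0,1}(\Phi(\xi_1)\sigma_1^B)\to0$.*

Let $F$ depend on the types, the strong bonds and $k$ replicas. An extra weak bond $(l,j)$ of value $t$ turns $\langle F\rangle$ into

$$\frac{\langle F\prod_{a\le k}(1+t\sigma_l^a\sigma_j^a)\rangle}{(1+t\langle\sigma_l\sigma_j\rangle)^k}=\sum_Be_k(B)\,t^{|B|}\langle F\sigma_l^B\sigma_j^B\rangle.$$

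Here $B=B_0\cup\{k+1,\ldots,k+d\}$, with $B_0\subseteq\{1,\ldots,k\}$ and $d\ge0$, and $e_k(B)=\binom{-k}{d}$. The numbers $e_{k,n}=\sum_{|B|=n}|e_k(B)|$ have generating function $\{(1+z)/(1-z)\}^k$. Taking $z=1/40$, and writing $r=9/10$, we get

$$e_{k,1}=2k,\qquad e_{k,n}\le40^n(41/39)^k,\qquad\sum_{k\ge1}r^ke_{k,n}\le18\cdot40^n. \tag{17}$$

Define cavity fields $H_B=U_{|B|}q_B+h_{|B|}$, where $h_n=\Lambda^{1-n}h$ for odd $n$ and $h_n=\Lambda^{1-n}$ for even $n$. Summing over the outer endpoint $j$ gives the exact identities

$$\partial_u\nu_{u,1}(F)=\sum_{B\ne\emptyset}e_k(B)\,\nu_{u,1}\Big(F\sum_{l\in\mathcal C}\sigma_l^B\,H_B^\perp(\xi_l)\Big), \tag{18}$$

$$\partial_v\nu_{u,v}(F)=\sum_{B\ne\emptyset}e_k(B)\,\nu_{u,v}\Big(F\sum_{l\in\mathcal C}\sigma_l^B\,\{\langle H_B\rangle_\xi+uH_B^\perp(\xi_l)\}\Big). \tag{19}$$

**Lemma 2.** *For $s<1$, with $C$ independent of $s$, $c'$, $h$ and $\Lambda$,*

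$$\sum_{k\ge2}(4/5)^k\,\nu(\|q_k^\perp\|^2)\le C\eta^2\,(\mathbb EX^2+\eta^2+\Lambda^{-2}).$$

*Proof.* It suffices to work in the limit along a subsequence on which the bounded array $(q_B)$ converges in law. Dominated convergence applies to the series (18), (19) and to their integrals.

We first obtain an almost sure bound. Fix an even $L\ge2$ and put

$$a_k=\nu(\|q_k^\perp\|^L)^{1/L}\le1,\qquad\Phi=\|q_k^\perp\|^{L-2}q_k^\perp,\qquad F=\Phi(\xi_1)\,\sigma_1^1\cdots\sigma_1^k.$$

By symmetry among the sites $\nu_{1,1}(F)=a_k^L$, while $\nu_{0,1}(F)=0$ by Lemma 1(c). In (18) bound the spins by one. By Lemma 1(a,b), and Cauchy–Schwarz over the common multiplier of the types, the average belonging to $B$ is at most $2\nu(\|\Phi\|\,\|H_B^\perp\|)$ in modulus. Integration over $u$ and Hölder's inequality give

$$a_k\le2\sum_{n\ge1}e_{k,n}\big(\|U_n^\perp\|\,a_n+\|h_n^\perp\|\big). \tag{20}$$

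By (16) and (17),

$$2\sum_{k\ge1}r^ke_{k,n}\|U_n^\perp\|\le0.72\,(0.4)^n\le\tfrac12r^n. \tag{21}$$

Multiplying (20) by $r^k$ and summing therefore yields $\sum_kr^ka_k\le C\eta$, with $C$ independent of $L$. Letting $L\to\infty$ shows that $\|q_B^\perp\|\le Cr^{-|B|}\eta$ almost surely.

Put $b=\sqrt{\mathbb EX^2}+\eta+\Lambda^{-1}$. We conclude that

$$\|H_B^\perp\|\le C\,90^{-|B|}\eta\quad\text{a.s.},\qquad\nu\big(\langle H_B\rangle_\xi^2\big)^{1/2}\le C\,90^{-|B|}\,b. \tag{22}$$

For the second bound, the eigenvalue of $U_n$ on constants is zero for odd $n$ and at most $C100^{-n}$ for even $n$. For even $n$ we also have $\nu(\langle q_n\rangle_\xi^2)=\mathbb EX^n\le\mathbb EX^2$.

Now take $L=2$ and $k\ge2$, and treat the terms $B=\{a\}$ of (18) more carefully. Each is the average of

$$F_a=q_k^\perp(\xi_1)\,\sigma_1^1\cdots\sigma_1^k\sum_{l\in\mathcal C}\sigma_l^a\,H_{\{a\}}^\perp(\xi_l),\qquad a\le k+1.$$

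Since $k\ge2$, there is a replica $a'\le k$ different from $a$. The function $F_a$ is odd under reversal of the spins of $\mathcal C$ in that replica. At $v=0$ the cluster is isolated and has no field, so $\nu_{u,0}(F_a)=0$. Integrate (19) for $k+1$ replicas, and use Lemma 1(a,b), (17), (22) and $\max|f|\le2^{p/2}\|f\|$. This gives

$$|\nu_{u,1}(F_a)|\le C\,a_k\,\eta\sum_{n\ge1}e_{k+1,n}\,90^{-n}\,b\le C(41/39)^k\,a_k\,\eta\,b.$$

For $k\ge2$, the $n=1$ term of (20) can thus be replaced by $Ck(41/39)^k\eta b$. Also $\sum_{n\ge2}40^n\|h_n^\perp\|\le C\eta/\Lambda\le C\eta b$. Summing with weights $r^k$ and using (21) again, we get

$$\sum_{k\ge2}r^ka_k\le C\eta b.$$

Squaring proves the lemma, since $r^2>4/5$. ∎

### 4.3. Comparison with the Viana–Bray Model

We do not know $\mathbb EX^2$ along the interpolation, but it can be absorbed by the choice of $c'$. Take $c'\kappa_2=\lambda_Q-K\eta^2$. Then (15) and Lemma 2 give

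$$\partial_s\psi_s\le-\tfrac14K\eta^2\,\mathbb EX^2+C\eta^2(\mathbb EX^2+\eta^2+\Lambda^{-2})\le C\eta^2(\eta^2+\Lambda^{-2}),$$

provided $K\ge4C$. The choice $c'\kappa_2=\lambda_Q+K\eta^2$ gives the corresponding lower bound. Integrating over $s$, and letting $\Lambda\to\infty$ after $N\to\infty$, we arrive at the following result.

**Proposition 2.** *There is a constant $K$ such that, whenever $\max|h|\le\frac12$ and $\eta=\|h\|$ satisfies $K\eta^2\le\lambda_Q/2$,*

$$V(\lambda_Q+K\eta^2,\eta)-K\eta^4\ \le\ \psi^\circ(h)\ \le\ V(\lambda_Q-K\eta^2,\eta)+K\eta^4.$$

*In particular $\psi^\circ(0)=V(\lambda_Q,0)$.*

## 5. Analysis of the Phase Diagram

### 5.1. General Kernels

We need two standard estimates. First, $N^{-1}\log Z$ and $N^{-1}\log Z^\circ(h)$ have variance $O(1/N)$ by the Efron–Stein inequality. Indeed, resampling one type changes the logarithms by at most $C(1+\text{degree})$, and changing one $c_{ij}$ changes them by at most $C$.

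Second, let $Z[\mathcal A]$ and $Z^\circ(h)[\mathcal A]$ be the sums restricted to $q_1\in\mathcal A$, and put $I(m)=\frac12\|m\|^2+\frac1{12}\|m\|^4$. Then w.h.p.

$$\frac1N\log Z[\mathcal A]\le\sup_{m\in\mathcal A}\big\{\tfrac12(m,Mm)-I(m)\big\},\qquad
\frac1N\log Z^\circ(h)[\mathcal A]\le\sup_{m\in\mathcal A}\big\{(h,m)-I(m)\big\}. \tag{23}$$

To see this, condition on types for which all sublattices have $N2^{-p}(1+o(1))$ sites. The product in (2) has mean at most $\exp\{\frac N2(q_1,Mq_1)+O(1)\}$. The profile $q_1$ takes polynomially many values $m$. Each is taken by a fraction at most $e^{-NI(m)+o(N)}$ of the configurations, since the rate function of a fair sign is at least $u^2/2+u^4/12$. Markov's inequality now gives (23).

**Theorem 1.** *Let $\phi$ be odd and non-decreasing, and assume* (W).

*(P) If $\lambda_M<1$ and $\lambda_Q\le1$, the network has no recall and $\psi\to0$.*

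*(R) If $\frac12\le\lambda_Q<1<\lambda_M$, and the eigenvalues of $M$ with $|S|\ge2$ are at most 1, the network recalls.*

*(SG) There are $K_0,\tau_0>0$, depending only on $p$ and a lower bound for $\kappa_2$, with the following property. If $\lambda_Q=1+\tau$ with $0<\tau\le\tau_0$, and*

$$\lambda_M<\sqrt{\lambda_Q}-K_0\tau^{3/2},$$

*then the network has no recall, $\psi-V(\lambda_Q,0)\to0$, and $\limsup_N\psi<0$.*

*Proof of (P).* By Propositions 1(a) and 2, $\psi^\circ(0)=0$. By (23), $Z^\circ(0)$ is therefore dominated by $\|q_1\|\le\delta$, for any $\delta>0$. On that set the weights in $Z$ and $Z^\circ(0)$ differ by a factor at most $e^{CN\delta^2}$, so $\psi\ge0$. The first bound in (23) gives $\psi\le0$, and shows that $\|q_1\|\ge\delta$ is exponentially unlikely.

*Proof of (R).* Take $h(\xi)=\eta\xi^1$, with $\eta$ so small that $\lambda_Q+K\eta^2\le1$. Propositions 2 and 1(a,e) give

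$$\psi^\circ(h)\ge\tfrac12\eta^2-C\eta^{5/2}.$$

Since $(h,m)-I(m)\le\frac12\eta^2-\frac12\|m-h\|^2$, it follows from (23) that $Z^\circ(h)$ is dominated by $\|q_1-h\|\le C\eta^{5/4}$. Undoing the factor (14) on this set, we find that w.h.p.

$$N^{-1}\log Z\ge\tfrac12(\lambda_M-1)\eta^2-C\eta^{9/4}.$$

Fix $\eta$ so that the right side is positive. By (23), the configurations with $\max_\mu|m_\mu|\le\delta$ contribute an exponent at most $\frac12(\lambda_M-1)p\delta^2$. This is strictly smaller for small $\delta$.

*Proof of (SG).* Write $V_0=V(\lambda_Q,0)$ and $\ell=\sqrt{\lambda_Q}-K_0\tau^{3/2}$. By Proposition 1(c), $V_0\ge-C\tau^3$. We claim that, for suitable $K_0$ and some $\eta_1>0$ independent of $\tau$,

$$\psi^\circ(h)\le V_0+\frac{\eta^2}{2\ell}\qquad\text{whenever }\eta=\|h\|\le\eta_1. \tag{24}$$

If $\eta\le\tau^{3/4}$, Propositions 2 and 1(b,d) give

$$\psi^\circ(h)\le V_0+C\tau^{3/2}\eta^2+\frac{\eta^2}{2\sqrt{\lambda_Q-K\eta^2}}+K\eta^4\le V_0+\frac{\eta^2}2\big(\lambda_Q^{-1/2}+C\tau^{3/2}\big).$$

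This is (24) for a suitable $K_0$.

If $\tau^{3/4}\le\eta\le\eta_1$, put $\delta=\eta^{7/6}$. For small $\eta_1$ we have $4(\tau+K\eta^2)\le\delta\le1/10$, so Propositions 2 and 1(c) give

$$\psi^\circ(h)\le C\eta^{7/2}+\frac{\eta^2}{2+\delta}+K\eta^4\le\tfrac12\eta^2-\tfrac18\eta^{19/6}.$$

The right side of (24) is at least $\frac12\eta^2-\frac14\tau\eta^2-C\tau^3\ge\frac12\eta^2-C\eta^{20/6}$. This proves (24) for small $\eta_1$.

Now take a profile $m$ with $\|m\|\le\eta_1/2$, and let $\mathcal A$ be a ball of radius $\epsilon$ around it. Apply (24) with $h=\ell m$. By concentration, w.h.p.

$$\frac1N\log Z^\circ(0)[\mathcal A]\le V_0-\frac\ell2\|m\|^2+C\epsilon,\qquad
\frac1N\log Z[\mathcal A]\le V_0-\frac{\ell-\lambda_M}2\|m\|^2+C\epsilon.$$

For $\|m\|\ge\eta_1/2$ use (23) instead. Since $\lambda_M\le1+\tau/2$, both exponents are at most

$$\tfrac14\tau\|m\|^2-\tfrac1{12}\|m\|^4\le-\eta_1^4/400,$$

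and this is strictly below $-C\tau^3$, provided $\tau_0$ is small.

A finite covering shows that, for each $\delta>0$, the part $\|q_1\|\ge\delta$ of both $Z$ and $Z^\circ(0)$ has an exponent below $V_0$ by a positive constant. But $\psi^\circ(0)=V_0$, and the two weights agree within $e^{CN\delta^2}$ on $\|q_1\|\le\delta$. As $\delta$ is arbitrary, $\psi=V_0$ and there is no recall.

Finally, compare parts (b) and (e) of Proposition 1, and let $\eta\to0$ after $N\to\infty$. This gives $C(-V_0)^{1/4}\ge1-\lambda_Q^{-1/2}>0$, so $\limsup\psi<0$. ∎

### 5.2. Hebbian and Saturating Synapses

We apply Theorem 1 to two of the kernels studied in [5]. These are the Hebbian kernel $\phi(x)=x$ and the saturating kernel $\phi(x)={\rm sgn}(x)\min(|x|,\sqrt p)$. We measure inverse temperature by $y=\beta/c$, so that $t(x)=\tanh(y\phi(x))$. At fixed $y$, both $\lambda_M$ and $\lambda_Q$ are proportional to $c$. At fixed $c$, both increase strictly with $y$.

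We first locate a triple point. Write $\phi(x)=\sqrt p\,g(x/\sqrt p)$ and $y=z/p$, and let $u$ be a standard Gaussian variable. As $p\to\infty$,

$$p\langle t^2\rangle_\xi\to z^2\,\mathbb Eg(u)^2,\qquad\langle xt\rangle_\xi\to z\,\mathbb E\,ug(u).$$

By the intermediate value theorem the two left sides are equal at some $y^*$, with $py^*\to\mathbb E\,ug(u)/\mathbb Eg(u)^2$. Put $c^*=1/\kappa_2$ at this value of $y$. Then $\lambda_M=\lambda_Q=1$ at $(c^*,y^*)$, and $c^*$ is of order $p$. For Hebbian synapses $c^*/p\to1$ and $c^*y^*\to1$.

Next we check (W). At the triple point $\max|t|$ tends to $\tanh1<4/5$ for the Hebbian kernel, and to zero for the saturating one. Both kernels are 1-Lipschitz, so, using (4) for the second bound,

$$c\langle|t|^3\rangle_\xi\le cy^3\langle|x|^3\rangle_\xi=O(p^{-1/2}),\qquad\|Q^\perp\|\le2cy^2\langle|x|\rangle_\xi=O(p^{-1/2}).$$

These bounds increase with $y$. For large $p$, (W) therefore holds in a neighbourhood of $(c^*,y^*)$ and at all smaller $y$.

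For large $p$ we also have $t(x'+1)>t(x'-1)$ whenever $|x'|\le3$. If $1\in S$ and $|S|\ge2$, the product $\xi^{S\setminus\{1\}}$ takes both signs on this set. By (4) and permutation symmetry, all eigenvalues of $M$ with $|S|\ge2$ are strictly below $\lambda_M$. They are thus below 1 near the triple point.

It remains to see how $\lambda_M/\sqrt{\lambda_Q}$ changes on cooling. We have $y\,\partial_yt=t\,\Gamma$, where $\Gamma=2y\phi/\sinh(2y\phi)$. Let $\mathbb E_*$ be the average over $x\ne0$ with its law reweighted by $t(x)^2$. Then (5) gives

$$y\,\partial_y\log\frac{\lambda_M}{\sqrt{\lambda_Q}}=\frac{{\rm Cov}_*(x/t,\Gamma)}{\mathbb E_*(x/t)}<0. \tag{25}$$

The covariance is negative because $x/t=(x/\phi)(\phi/\tanh y\phi)$ is non-decreasing in $|x|$ and $\Gamma$ is non-increasing. Both change strictly between the two smallest positive values of $x$.

**Theorem 2.** *Let $\phi$ be the Hebbian or the saturating kernel, and let $p$ be sufficiently large. There are $A,w_0,\gamma_0>0$, depending on $p$, with $A\gamma_0<w_0$, such that the following holds. For every connectivity $c=c^*e^\gamma$ with $0<\gamma\le\gamma_0$ there are $0<y_1<y_2<y^*$ for which:*

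1. *if $0<\beta/c<y_1$, the network has no recall and $\psi\to0$;*
2. *if $y_1<\beta/c<y_2$, the network recalls;*
3. *if $y^*+A\gamma\le\beta/c\le y^*+w_0$, the network has no recall, $\psi-V(\lambda_Q,0)\to0$, and $\limsup_N\psi<0$.*

*Proof.* Put $w=y-y^*$. Then

$$\log\lambda_M=\gamma+a_Mw+O(w^2),\qquad\log\lambda_Q=\gamma+a_Qw+O(w^2),$$

where $0<2a_M<a_Q$ by (25). Let $y_1$ and $y_2$ solve $\lambda_M=1$ and $\lambda_Q=1$ respectively. As $\gamma\to0$ we have $y^*-y_1\sim\gamma/a_M$ and $y^*-y_2\sim\gamma/a_Q$, so $y_1<y_2<y^*$. Parts 1 and 2 follow from Theorem 1(P) and (R).

Put $d=a_Q/2-a_M>0$ and $A=1/d$. For $A\gamma\le w\le w_0$ we have $0<\tau=O(w)$ and

$$\log\frac{\lambda_M}{\sqrt{\lambda_Q}}=\frac\gamma2-dw+O(w^2)\le-\frac{dw}2+O(w^2).$$

The constants $K_0$ and $\tau_0$ can be chosen uniformly near the triple point. For small $w_0$ the term linear in $w$ dominates $K_0\tau^{3/2}$, and Theorem 1(SG) gives part 3. ∎

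## 6. Discussion

We have shown that, for large $p$ and just above the triple point connectivity, the Hopfield model of [5] recalls at some temperatures and has no recall at some lower ones. This is a statement about the true Gibbs measure, so no amount of replica symmetry breaking removes it. It holds at arbitrarily large finite connectivities, although the boundary is understood to be vertical in the extremely diluted limit.

The mechanism is visible in the identity

$$\frac{\lambda_M^2}{\lambda_Q}=\frac1\alpha\,{\rm Corr}\big(x,\,t(x)\big)^2.$$

A bond with $\xi_i\cdot\xi_j=x$ predicts $\xi_i^\mu\xi_j^\mu$ with conditional mean $x/p$, so ideally it should transmit in proportion to $x$. Cooling saturates the most reliable bonds first. Their relative weight falls, and so does the correlation. For clipped synapses this correlation does not depend on temperature, and our argument gives no re-entrance.

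The result has several limitations. Our constant $\varepsilon_0$ is crude, and the values of $p$ it requires are far larger than those in the figures of [5]. Inequality (25) holds for Hebbian synapses for every $p\ge3$, so we expect re-entrance for all such $p$, but we have not proved this. We have not determined the phase in the gap of width $O(c-c^*)$ between parts 2 and 3 of Theorem 2, nor at temperatures below the window of part 3. Our notion of recall also does not distinguish pure states from mixtures.

## Appendix. Stability under Modification of One Cluster

We prove Lemma 1, with $s<1$, $c'$ and $\Lambda$ fixed.

(a) Outside an event of exponentially small probability, every sublattice has at most $1.1\,N2^{-p}$ sites. The exploration of $\mathcal C$ is then dominated by a Poisson branching process of mean less than $1/2$. This gives the bounds on $|\mathcal C|$. It also shows that weak bonds inside $\mathcal C$, and the omission of $\mathcal C$ from (3), are negligible, so that $\nu_{1,1}$ agrees with $\nu$ in the limit.

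The exploration converges to a multitype Poisson branching process with uniform root type. Its rates depend on the types only through their inner products, which gives the invariance.

(b) Fix a finite rooted tree $\mathsf T$ with types and bond values. Let $\chi_i$ indicate that the strong component of $i$, rooted at $i$, is isomorphic to $\mathsf T$. Exploring from two sites shows that $N^{-1}\sum_i\chi_i$ converges in probability to the limiting probability $P(\mathsf T)$.

Condition on the types and the strong bonds, and let $\mathbb E'$ be the conditional average. Let $w_i$ be the density of the law of the weak bonds after the component of $i$ has been modified, with respect to their original law. The ratio $\varrho_i$ of new to old rates is bounded. This is because $s<1$, so that family 2 dominates a fixed multiple of the type average of family 1, and because the rates of families 3 and 4 are bounded below.

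For Poisson variables, $\mathbb E'w_i=1$ and

$$\mathbb E'w_iw_j=\exp\sum_e\mu_e\,(\varrho_i(e)-1)(\varrho_j(e)-1),$$

where $e$ runs over the possible weak bonds and $\mu_e$ are their mean numbers. If $\chi_i=\chi_j=1$, the exponent is bounded. It is $O(1/N)$ when the two components are distinct, since only bonds joining them contribute. Hence $N^{-1}\sum_i\chi_iw_i\to P(\mathsf T)$ in $L^1$.

Let $f$ be a continuous function of finitely many $q_B$. Up to $o(1)$ we may compute these from all sites, and then $\langle f\rangle$ is invariant under relabelling. Therefore

$$\nu_{u,v}(\chi_1f)=\mathbb E\Big[\langle f\rangle\,\frac1N\sum_i\chi_iw_i\Big]+o(1)=P(\mathsf T)\,\nu(f)+o(1).$$

(c) At $u=0$, multiply all types in $\mathcal C$ by a fixed $\omega\in\Sigma$ and leave all bonds in place. This changes neither the Gibbs measure nor the $q_B$, which are computed outside $\mathcal C$. It also preserves the rates of the strong bonds inside $\mathcal C$ and of all weak bonds.

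The only factor of the disorder probability that changes is the probability that no strong bond leaves $\mathcal C$. For bounded $|\mathcal C|$ it changes w.h.p. by a factor $1+o(1)$, since the sublattices have asymptotically equal sizes. We may therefore replace $\Phi(\xi_1)$ by its average over $\omega$, which is zero. ∎
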